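# Speedup Learning of Macro-operators When the Features Are Linearly Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical guarantees for learning macro-operators assume that the learner is given features that make the domain serially decomposable. These features determine the subgoals, so much of the solution is supplied in advance. In this paper, we show that the subgoals can be learned. We consider domains with invertible, opaque operators that are serially decomposable in unknown features. We require only that the indicator of each feature value be a linear function of exactly observed attributes, which may contain arbitrary other information. Given random problems and queries to a teacher who may return any solution of length at most $L$, a randomized polynomial-time algorithm learns a probably approximately correct problem solver. With $n$ hidden features of $v$ values each, its solutions have length at most $\lceil n\log_2 v\rceil L$, compared with $nL$ when the features are given. The algorithm extracts small permutation actions from finite rational matrix groups, and its analysis uses the classification of finite simple groups. We also show that if nothing links the features to the attributes, exponentially many calls to the teacher and the operators are necessary.

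## 1. Introduction

Much of what is known about speedup learning depends on a good representation. Korf (1985) showed that a serially decomposable domain without dead ends can be solved by a small table of macro-operators, which bring the features to their goal values one at a time. Tadepalli and Natarajan (1996) proved that such tables are learnable in polynomial time. In both results, the designer supplies the features. The features define the subgoals, and the learner only has to collect the operator sequences that connect them.

Consider Eight Puzzle. As Tadepalli and Natarajan point out, it is serially decomposable if a state lists the position of each tile, but not if it lists the tile in each position. A learner might have less than either description. It might see a vector of measurements in which the contributions of all tiles are superimposed and mixed with irrelevant quantities. The macro table still exists, since it is a property of the puzzle. But the learner cannot tell which subgoal it is working on, or when that subgoal has been reached.

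In this paper, we ask whether a learner can make the change of representation by itself. We prove that it can, in polynomial time, provided that the operators are invertible, the hidden features are linearly decodable from the measurements, and a teacher will solve problems posed by the learner. No state is ever labeled with its feature values. The teacher need not know the features, and its solutions need not pass through any subgoal.

The intuition is as follows. A solution to one problem can be run on other problems, where it permutes the values of the first unsolved feature. The learner therefore looks for the part of its measurements on which the teacher's solutions act as a finite group of linear maps. This part contains the hidden feature, but it may have exponentially many states, and much of it may be an accident of the sample. The learner breaks it into small permutation actions and adopts all of them as subgoals. Some of these subgoals may be false. We show that achieving all of them nevertheless achieves the true one, and that the false ones cause only polynomially many failures.

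Section 2 introduces notation and the algebraic results we use. Section 3 defines the learning problem and states the main theorem. Section 4 shows how to extract subgoals from solutions. Section 5 gives the learning algorithm and its analysis. Section 6 discusses earlier work, Section 7 lists open problems, and Section 8 concludes.

## 2. Preliminaries

A *domain* $D$ has binary strings as states, a single goal state $g$, and finitely many operators. The operators are opaque programs, which the learner can only run. A *macro* is a sequence of operators, and $sw$ denotes the result of applying the macro $w$ to the state $s$. We say that $w$ *solves* $s$ if $sw=g$. Let $S$ be the finite set of solvable states. The domain is *invertible* if every operator permutes $S$. The inverses need not be operators.

An *attribute map* is a program that computes a vector $\Phi(s)\in\mathbb Z^d$ from a state. We let $t$ bound the lengths of states and operator names, and the running times of the operators and of $\Phi$.

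Vectors are rows, maps act on the right, and $\log$ is to base 2. For a finite set $\Omega$, the space $\mathbb Q^\Omega$ has unit vectors $e_\alpha$, $\alpha\in\Omega$. A transitive group action is *primitive* if its point stabilizers are maximal subgroups. Every nontrivial normal subgroup of a primitive permutation group is transitive. Groups are specified by generators.

We use the following published results.

**Fact 1** (Friedl & Rónyai, 1985). *The radical of a matrix algebra over $\mathbb Q$, and the simple components of a semisimple one, can be computed in polynomial time. Hence so can the largest semisimple quotient of a module given by rational matrices, and its isotypic components.*

**Fact 2** (Babai, 1991; Babai, Beals, & Rockmore, 1993; Beals & Babai, 1993). *Finiteness of a group $\Gamma\le GL_d(\mathbb Q)$ is decidable in polynomial time. If $\Gamma$ is finite, one can test membership and compute a composition series in Las Vegas polynomial time. One can also sample in polynomial time so that every element has probability at least $1/(2|\Gamma|)$.*

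By Minkowski's theorem, such a finite group embeds in $GL_d(\mathbb F_3)$, so $\log|\Gamma|<2d^2$. Its elements have polynomial bit length: each is determined by the traces of its products with a basis of the enveloping algebra chosen from $\Gamma$, and these traces are integers of absolute value at most $d$.

Membership tests let us prune generating sets to at most $2d^2$ elements and compute normal closures. Given a membership test for a subgroup of polynomial index, we can list its cosets and obtain generators by Schreier's lemma. In particular, we can compute stabilizers and kernels for actions on sets of polynomial size.

**Fact 3** (Sims, 1970; Kantor & Luks, 1990; see Seress, 2003). *In a permutation group, one can compute in polynomial time pointwise stabilizers, a presentation, a chief series, and the centralizers of the chief factors.*

**Fact 4.**

1. *Every finite simple group has two generators (Aschbacher & Guralnick, 1984), and every almost simple group has three (Dalla Volta & Lucchini, 1995).*
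2. *If $V$ is a faithful irreducible $\mathbb F_pQ$-module for a finite group $Q$, then $|H^1(Q,V)|<|V|$ (Aschbacher & Guralnick, 1984).*
3. *There is an absolute constant $c$ such that every maximal subgroup of an almost simple group is generated by $c$ uniformly random elements with probability at least $1/e$ (Burness, Liebeck, & Shalev, 2013).*

**Fact 5** (O'Nan–Scott theorem; see Liebeck, Praeger, & Saxl, 1988). *Let $P$ be a primitive permutation group of degree $u\ge2$ with point stabilizer $M$. Then $P$ has either one minimal normal subgroup or two. If it has two, they are nonabelian and regular, and each is the centralizer of the other.*

*If the socle $B$ is abelian, then it is regular and self-centralizing, and it is the only nontrivial normal subgroup of prime-power order.*

*Otherwise $B=T_1\times\dots\times T_k$, with every $T_j$ isomorphic to one nonabelian simple group $T$. Put $P_1=N_P(T_1)$, $C=C_P(T_1)$ and $M_1=M\cap P_1$. One of the following holds.*

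- *Diagonal case. The factors $T_j$ are partitioned into parts of size at least two, which $P$ permutes transitively. The group $M\cap B$ is the product of one full diagonal subgroup for each part.*
- *Product case, including $k=1$. The group $B$ is minimal normal, and $M_1C/C$ is a maximal subgroup of the almost simple group $P_1/C$. Its index $q$ satisfies $q^k=u$.*
- *Twisted case. The group $B$ is minimal normal and regular, and the automorphisms that $M_1$ induces on $T_1$ include all inner ones.*

## 3. Learning with hidden features

In this section, we define the domains we study and state the main result.

**Definition 1** *The pair $(D,\Phi)$ has a linearly hidden serial decomposition of size $(n,v)$, where $v\ge2$, if there are features $\varphi_1,\dots,\varphi_n:S\to\{1,\dots,v\}$ with the following properties. Here $G_i$ is the set of states whose first $i$ features agree with those of $g$, and $G_0=S$.*

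1. *Distinct states have distinct feature vectors.*
2. *For each operator $o$, the value $\varphi_i(so)$ is determined by $\varphi_1(s),\dots,\varphi_i(s)$.*
3. *For each $i$ and each value $a$, the indicator of $\varphi_i(s)=a$ agrees on $G_{i-1}$ with a rational linear function of $\Phi(s)$.*

The first two conditions are Korf's serial decomposability. The dependence in condition 2 may be arbitrarily complicated. Condition 3 is the only link between the features and the attributes. It is preserved if we append arbitrary functions of the state to $\Phi$, and if we then apply any injective linear map. The coefficients in condition 3 are unknown and need not be small.

The learner has two oracles. PROBLEM returns an unsolved state drawn from a fixed, unknown distribution on $S$. SOLVE$(s)$ returns some solution of $s$ of length at most $L$. The choice among solutions is arbitrary and may change from call to call. This is the query protocol described by Tadepalli and Natarajan (1996, Section 5.1). The teacher may be a search program, and the learned solver must produce valid solutions but need not imitate the teacher.

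**Theorem 1** *There is a randomized algorithm with the following property. Let $D$ be invertible, and let $(D,\Phi)$ have a linearly hidden serial decomposition of size $(n,v)$. The algorithm is given $g$, the operators, $\Phi$, $n$, $v$, $\epsilon$ and $\delta$. For every problem distribution and every teacher, with probability at least $1-\delta$,*

1. *it calls SOLVE at most $U=9nvd^4$ times, calls PROBLEM $O(\frac U\epsilon\log\frac U\delta)$ times, and runs in time polynomial in $n,v,d,L,t,\frac1\epsilon$ and $\log\frac1\delta$;*
2. *it outputs a problem solver that uses neither oracle, runs in time polynomial in $n,v,d,L$ and $t$, and solves a random problem with probability at least $1-\epsilon$; and*
3. *every solution this solver returns has length at most $\lceil n\log v\rceil L$.*

Before proving the theorem, we show that condition 3 cannot simply be dropped. The argument is a standard one for generic groups (Shoup, 1997).

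**Theorem 2** *For each $n$, there is a distribution over invertible domains that satisfy conditions 1 and 2 with $v=2$, and have optimal teachers with $L=n$, for which the following holds. Suppose a learner makes at most $q\ge1$ calls to SOLVE and the operators, and its solver makes at most $q$ operator calls. Then a uniformly random problem is solved with probability $O(q^2/2^n)$.*

**Proof:** Let $\pi$ be a uniformly random permutation of $\mathbb F_2^n$. The goal is $\pi(0)$, and operator $j$ takes $\pi(x)$ to $\pi(x+e_j)$. The features of $s$ are the bits of $\pi^{-1}(s)$. The teacher lists the operators for the nonzero bits in increasing order. Unsolved training problems are uniform strings and reveal nothing about $\pi$.

Let $\pi(x)$ be the test problem. We record the values $\pi(x+y)$, $y\in\Delta$, that the solver reaches from it, starting with $\Delta=\{0\}$. For the goal, and for every other string involved in a call, we reveal the preimage for free. Let $I$ be the set of revealed preimages. Then $|I|\le4q+1$ and $|\Delta|\le q+1$.

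Simulate the interaction without using $x$, by choosing new images uniformly among unused strings and new preimages uniformly outside $I$. This can be coupled with the real interaction until $x\in I+\Delta$. In the simulation, $x$ is uniform and independent of $I$, $\Delta$ and the output. An output solves the problem for only one value of $x$. The success probability is therefore at most $((4q+1)(q+1)+1)/2^n$. $\square$

## 4. Learning subgoals

We first solve an algebraic problem: finding a small permutation action inside a linear one. We then show how the teacher's solutions give rise to this problem.

### 4.1 Recovering a primitive action

Suppose a matrix group has a primitive action on at most $v$ points. A random element fixes a given point with probability at least $1/v$. We could try to guess generators of the stabilizer, but their number is not bounded. The next proof uses the structure of the group to keep the total cost of guessing polynomial.

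**Theorem 3** *There is a randomized algorithm that takes a finite group $P\le GL_d(\mathbb Q)$ and an integer $v\ge2$, and runs in time polynomial in the input length and $v$. It outputs either nothing, or a set of size at most $v$ and a permutation of it for each generator. Every faithful primitive action of $P$ of degree between $2$ and $v$ is output, up to renaming the points, with probability at least $v^{-O(1)}$.*

**Proof:** Fix such an action, with degree $u$ and stabilizer $M$. The algorithm gives up if a step is impossible, or if a set it needs to list has more than $v^2$ members. Thus it takes polynomial time on every input.

Compute a composition series of $P$, and let $N$ be the normal closure of its last nontrivial term. That term is simple and subnormal. If it is abelian, then $N$ has prime-power order and is the socle. Otherwise, $N$ is a nonabelian minimal normal subgroup.

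*Abelian socle.* Here $|N|=u$ and $M$ is a complement to $N$. The group $N$ is a faithful irreducible module for $P/N$ over some $\mathbb F_p$. Conjugation represents $P/N$ as a permutation group on $N$. Run Sims's algorithm in this representation, carrying the matrices along, to obtain a presentation of $P/N$ on generators $p_1N,\dots,p_mN$.

The complements to $N$ correspond bijectively to the tuples $(a_1,\dots,a_m)\in N^m$ for which the elements $p_ja_j$ satisfy the relators. These tuples are the solutions of a linear system over $\mathbb F_p$. Choose a uniformly random solution, and output the action on the cosets of the resulting complement. The complement is conjugate to $M$ with probability $1/|H^1(P/N,N)|\ge1/u$.

*Nonabelian socle.* If $|N|\le v$, compute $C_P(N)$ as the kernel of the conjugation action on $N$, and put $B=NC_P(N)$. Otherwise put $B=N$. By Fact 5, $B$ is the socle. Its simple factors are the conjugates of the last terms of composition series of $N$ and, if it is nontrivial, of $C_P(N)$. Choose one of the three cases of Fact 5 at random.

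In the diagonal case, $u=|B:M\cap B|\ge|T|^{k/2}$. Hence $|B|\le u^2$ and $2^k\le u$. Guess one part of the partition, and obtain the others as its images under $P$. For each part, guess two elements in the product of its factors. By Fact 4, the guessed elements generate $M\cap B$ with probability at least $2^{-k}|B|^{-2}\ge u^{-5}$. This subgroup is nontrivial and normal in $M$. It is not transitive, so it is not normal in $P$. Its normalizer is therefore $M$, and we output the action on its conjugates.

In each of the other two cases, we first find a membership test for a subgroup $H$ such that
$$M_1\le H\le P_1,\qquad |P_1:H|=q,\qquad q^k=u. \tag{1}$$
Generators of $P_1$ come from the action on the $k$ factors.

In the product case, take $H=M_1C$. Conjugation on the linear span of the matrices in $T_1$ is a rational representation of $P_1$ with kernel $C$. Sample $c$ elements of $P_1$. By Facts 2 and 4, their images generate $H/C$ with probability at least $(2q)^{-c}/e$. An element of $P$ then lies in $H$ exactly when it normalizes $T_1$ and its image lies in the group generated by the sampled images. Fact 2 lets us test this.

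In the twisted case, $P$ acts faithfully on the $u$ elements of $B$ by conjugation, so Fact 3 applies. Let
$$B'=T_2\cdots T_k,\qquad H=B'M_1,\qquad J=B'C_{M_1}(T_1).$$
Since $P_1=B\rtimes M_1$, condition (1) holds with $q=|T|$. The subgroup $J$ is normal in $P_1$, and
$$P_1/J\cong T_1\rtimes(H/J),\qquad \mathrm{Inn}(T_1)\le H/J\le\mathrm{Aut}(T_1).$$
The centralizer of $T_1$ in this semidirect product is $C/J$, and it is isomorphic to $T$.

Compute $C$ and a chief series of $C$. Some consecutive terms $R>R'$ satisfy $RJ=C$ and $R'\le J$. Then $R\cap J=R'$, so $R/R'\cong C/J$ as $C$-groups, and $J$ is the centralizer of $R/R'$ in $C$. The series has at most $u^2$ factors. Choosing one at random therefore gives $J$ with probability at least $u^{-2}$.

By Fact 4, $H/J$ has three generators, and $|P_1/J|\le|T||\mathrm{Aut}(T)|\le u^3$. Hence $J$ and three sampled elements of $P_1$ generate $H$ with probability at least $(2u^3)^{-3}$.

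It remains to use (1). List the $kq\le u$ cosets of $H$ in $P$. They form $k$ blocks of size $q$, one for each coset of $P_1$. Since $P=BM$, the group $M$ is transitive on the blocks. Since $M\cap H=M_1$, the $M$-orbit of the coset $H$ has exactly $k$ members, one in each block.

Choose one coset from each block at random. With probability $q^{-k}=1/u$, the chosen set is this orbit. Its setwise stabilizer then contains $M$, and it is not $P$, because $P$ is transitive on all $kq>k$ cosets. So the stabilizer is $M$. We output the action of $P$ on the images of the chosen set. $\square$

### 4.2 Finding a small factor

A permutation action is useful to a problem solver only if the current point can be read from the current state. The next definition captures this.

**Definition 2** *Let a finite group $\Gamma$ act linearly on a rational vector space $Y$, and let $z\in Y$. A factor of $(\Gamma,z)$ consists of a transitive $\Gamma$-set $\Omega$ with $|\Omega|\ge2$, a point $\alpha\in\Omega$, and a $\Gamma$-equivariant linear map $\mu:Y\to\mathbb Q^\Omega$ with $z\mu=e_\alpha$. Its size is $|\Omega|$.*

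**Theorem 4** *Given a finite rational matrix group $\Gamma$, a vector $z$, an integer $v$ and $\eta>0$, a randomized algorithm either returns a factor of size at most $v$ or reports that there is none. It runs in time polynomial in the input length, $v$ and $\log\frac1\eta$. It misses an existing factor with probability at most $\eta$.*

**Proof:** Split $Y$ into isotypic components. On the group induced on each component, run the algorithm of Theorem 3 a total of $v^{O(1)}\lceil\log\frac1\eta\rceil$ times. Each output assigns a permutation matrix $\Pi_A$ to every generator $A$ of $\Gamma$. If these permutations are transitive on at least two points, then for each point $\alpha$ solve the linear system
$$z\mu=e_\alpha,\qquad A\mu=\mu\Pi_A\quad\text{for every generator }A.$$
Any solution $\mu$ is onto and has an invariant kernel. Hence the $\Pi_A$ define an action of $\Gamma$, and we have a factor.

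Conversely, suppose a factor of size at most $v$ exists. By summing coordinates over a maximal system of blocks, we may assume that its action is primitive. Let $V$ be an irreducible submodule of the vectors in $\mathbb Q^\Omega$ with coordinate sum zero. Since $\mu$ is onto, Maschke's theorem shows that $V$ occurs in $Y$.

The kernel of $\Gamma$ on $V$ induces a normal subgroup of the primitive group on $\Omega$. If that subgroup were nontrivial, it would be transitive and would fix no nonzero vector of sum zero. So $\Gamma$ has the same kernel on $V$ as on $\Omega$. The group induced on the isotypic component of $V$ therefore acts faithfully and primitively on $\Omega$. With probability at least $1-\eta$, some run outputs this action, and the linear system then has a solution. $\square$

### 4.3 From solutions to subgoals

From now on, $D$ and $\Phi$ satisfy the hypotheses of Theorem 1. Fix a level $i\in\{1,\dots,n\}$.

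**Lemma 1** *If $w$ solves a state in $G_{i-1}$, then $w$ permutes $G_{i-1}$. Moreover, there is a permutation $\pi_w$ of the set $\varphi_i(G_{i-1})$ such that $\varphi_i(sw)=\varphi_i(s)\pi_w$ for all $s\in G_{i-1}$.*

**Proof:** By condition 2 of Definition 1, $w$ maps $G_{i-1}$ into itself. It is injective, so it is onto. On $G_{i-1}$, the value $\varphi_i(sw)$ is a function of $\varphi_i(s)$. This function is onto, and hence is a permutation. $\square$

A *record* for level $i$ is a pair $(X,W)$ of finite sets, where $g\in X\subseteq G_{i-1}$ and each macro in $W$ solves some state in $G_{i-1}$. Let $Z$ be the linear span of $\Phi(X)$. The record is *closed* if $\Phi(xw)\in Z$ for all $x\in X$ and $w\in W$. We close a record by repeatedly adding a state $xw$ that violates this condition. There are at most $d$ additions, and by Lemma 1 the result is still a record.

For a closed record, call a subspace $K\subseteq Z$ *admissible* if there are invertible linear maps $A_w$ of $Z/K$, generating a finite group, such that
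$$(\Phi(x)+K)A_w=\Phi(xw)+K\qquad\text{for all }x\in X,\ w\in W. \tag{2}$$
The maps are unique when they exist. The whole space $Z$ is admissible.

We use one observation three times:

> (∗) Let $\theta$ be a linear map from $Z$ to a space on which invertible maps $C_w$ generate a finite group. If $\Phi(x)\theta C_w=\Phi(xw)\theta$ for all $x\in X$ and $w\in W$, then $\ker\theta$ is admissible.

Indeed, the image of $\theta$ is invariant under every $C_w$ and is isomorphic to $Z/\ker\theta$.

Applying (∗) to the map $Z\to Z/K\oplus Z/K'$ shows that admissible subspaces are closed under intersection. So there is a least one, which we now call $K$. The *model* of the record is the triple $(Z,K,\Gamma)$, where $\Gamma$ is generated by the $A_w$. We write $z(s)=\Phi(s)+K$ whenever $\Phi(s)\in Z$, and put $z=z(g)$.

**Lemma 2** *The model of a closed record can be computed in polynomial time. Along any increasing sequence of closed records, the model changes at most $8d^3$ times.*

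**Proof:** Choose a basis $\Phi(x_1),\dots,\Phi(x_m)$ of $Z$ with $x_j\in X$. Define linear maps $B_w$ of $Z$ by $\Phi(x_j)B_w=\Phi(x_jw)$. A subspace admits linear maps satisfying (2) exactly when it is invariant under every $B_w$ and contains all the residuals $\Phi(x)B_w-\Phi(xw)$.

Compute the least such subspace $K_0$ by starting from the residuals and adding images until the span stops growing. Each vector used is a residual times at most $d$ matrices, so bit lengths stay polynomial.

By Maschke's theorem, the quotient by an admissible subspace is semisimple. Use Fact 1 to find the largest semisimple quotient of $Z/K_0$ and its isotypic components. Use Fact 2 to keep those components on which the maps are invertible and generate a finite group. A component has this property exactly when its simple module does. The sum of the retained components is therefore $Z/K$.

Now let $(X',W')$ be a larger closed record, with model $(Z',K',\Gamma')$. Clearly $Z\subseteq Z'$. Applying (∗) to the map $Z\to Z'/K'$ gives $K\subseteq K'$. Thus the pair $(Z,K)$ changes at most $2d$ times. While it is unchanged, the old maps $A_w$ are unchanged, so $\Gamma$ can only grow, and it does so fewer than $2d^2$ times. The total number of changes is at most $2d+(2d+1)2d^2\le8d^3$. $\square$

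Equation (2) is guaranteed only on the recorded states. The next lemma shows that the model nevertheless gives a sufficient condition for the true subgoal on all of $G_{i-1}$.

**Lemma 3** *Given a closed record for level $i$ and $\eta>0$, one can compute subgroups $\Gamma=\Gamma_0>\dots>\Gamma_r$ and affine subspaces $E_0\supset\dots\supset E_r$ of $Z/K$, with $r\le d$. The time is polynomial in the size of the record, $d$, $t$, $v$ and $\log\frac1\eta$. With probability at least $1-\eta$:*

1. *each index $|\Gamma_{j-1}:\Gamma_j|$ is at most $v$, and each $E_j$ contains $z$ and is invariant under $\Gamma_j$;*
2. *if $\gamma\in\Gamma_{j-1}\setminus\Gamma_j$, then $E_j\gamma\cap E_j=\emptyset$;*
3. *for $\gamma\in\Gamma$, we have $z\gamma\in E_j$ if and only if $\gamma\in\Gamma_j$; and*
4. *if $s\in G_{i-1}$, $\Phi(s)\in Z$ and $z(s)\in E_r$, then $s\in G_i$.*

**Proof:** Given $\Gamma_{j-1}$, use Theorem 4 to look for a factor $(\Omega_j,\alpha_j,\mu_j)$ of $(\Gamma_{j-1},z)$ of size at most $v$. If one is found, let $\Gamma_j$ be the stabilizer of $\alpha_j$. Otherwise stop. Let $E_j$ be the affine hull of the orbit $z\Gamma_j$. It equals $z$ plus the least $\Gamma_j$-invariant subspace containing $zA-z$ for every generator $A$ of $\Gamma_j$, so it is computable by linear algebra.

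Statement 1 is immediate. The map $\mu_j$ has the constant value $e_{\alpha_j}$ on $E_j$, and the constant value $e_{\alpha_j\gamma}$ on $E_j\gamma$ for $\gamma\in\Gamma_{j-1}$. This proves statement 2. It also shows that the dimensions strictly decrease, so $r\le d$.

For statement 3, suppose $\gamma\notin\Gamma_j$. Then $\gamma\in\Gamma_{l-1}\setminus\Gamma_l$ for some $l\le j$. By statement 2, $z\gamma\notin E_l$, and hence $z\gamma\notin E_j$. The converse follows from statement 1.

We run each search with error $\eta/(d+1)$ and assume that none errs. By condition 3 of Definition 1, there is a linear map $\lambda$ with $\Phi(s)\lambda=e_{\varphi_i(s)}$ for all $s\in G_{i-1}$. By Lemma 1 and (∗), its kernel on $Z$ is admissible and therefore contains $K$. So $\lambda$ induces a map from $Z/K$ onto $\mathbb Q^{\varphi_i(X)}$ that carries each $A_w$ to the permutation $\pi_w$. In particular, $\Gamma$ acts on $\varphi_i(X)$.

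Suppose $\Gamma_r$ moved the value $\varphi_i(g)$. Following $\lambda$ by the coordinate projection onto the $\Gamma_r$-orbit of that value would give a factor of $(\Gamma_r,z)$ of size at most $v$. But there is none. Hence $\lambda$ equals $e_{\varphi_i(g)}$ on $z\Gamma_r$, and so on its affine hull $E_r$. This proves statement 4. $\square$

## 5. Learning macro-operators

### 5.1 A theory of learning macros together with their subgoals

The learner keeps a set of stored macros, initially empty. For each level $i$, it keeps a closed record $(X_i,W_i)$, initially $(\{g\},\emptyset)$, together with its model and the output of Lemma 3. We mark these objects with a first subscript $i$.

To *refresh* a level is to close its record and recompute its model. The chain of Lemma 3 is recomputed only if the model has changed. We call such a change a *revision*.

A state $s$ *passes test* $(i,j)$, where $0\le j\le r_i$, if $\Phi(s)\in Z_i$ and $z_i(s)\in E_{i,j}$. The tests are ordered lexicographically, and they are the learner's subgoals. The *depth* of a state is the number of tests it passes before its first failure. The goal passes every test.

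Let $h=\lceil n\log v\rceil$. The problem solver in Figure 1 climbs in depth, using at most $h$ macros.

```
procedure Climb
input s;
begin
    solution := empty sequence;
    repeat at most h times, as long as s ≠ g
        find a stored macro w with depth(sw) > depth(s);
        if there is none, stop and report "stuck at s";
        append w to solution;  s := sw;
    if s = g output solution, else report "too long";
end Climb
```

Figure 1: The learned problem solver

The learner, shown in Figure 2, runs Climb on random problems and responds to its two kinds of failure. If Climb is stuck, the learner asks the teacher to solve the current state. If Climb runs too long, the current subgoals describe more states than the domain has, and the learner looks for a state that contradicts them.

One more definition is needed for that search. In Refute, let $\tau_a=(i_a,j_a)$ be the first test that $s_a$ fails. An index $a$ is *faithful* if $y_a$ passes every test before $\tau_a$, and passes $\tau_a$ exactly when $b_a=0$.

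```
procedure Teach(s)
begin
    let (i,j) be the first test that s fails;
    w := SOLVE(s);  store w;
    for l := 1 through i
        add s to X_l and w to W_l;  refresh level l;
    return w;
end Teach

procedure Refute(s_1, ..., s_{h+1})
begin
    for a := 1 through h+1
        w_a := Teach(s_a);
        if this caused a revision, return;
    repeat
        choose bits b_1, ..., b_{h+1} uniformly at random;
        y_{h+2} := g;
        for a := h+1 down to 1
            if b_a = 1 then y_a := y_{a+1} w_a else y_a := y_{a+1};
    until some index is not faithful;
    let a be the largest such index;
    for l := 1 through i_a
        add y_{a+1} to X_l;  refresh level l;
end Refute

procedure Hidden-feature-learner
begin
    repeat
        run Climb on a state returned by PROBLEM;
        if it is stuck at s, call Teach(s);
        if it runs too long, call Refute on the initial state
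            and the h states reached by its macros;
    until Climb has succeeded m times in a row;
    output Climb with the current tests and macros;
end Hidden-feature-learner
```

Figure 2: The learning algorithm, with $m=\lceil\frac1\epsilon\ln\frac{2(U+1)}\delta\rceil$

We can now prove the main theorem.

**Proof of Theorem 1:** The key point is that the data in a record belong to a true subgoal, whatever the learner currently believes. A revision at one level therefore never invalidates the records at later levels, and the numbers of revisions at different levels add rather than multiply. We assume for now that every randomized algebraic computation succeeds.

*The records remain valid.* Suppose all current records are valid. By Lemma 3(4) and induction on $i$, a state that passes all tests of levels $1,\dots,i$ lies in $G_i$. In particular, every state other than $g$ fails some test.

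In Teach, the state $s$ lies in $G_{i-1}$, which is contained in $G_{l-1}$ for every $l\le i$. So the additions are valid. We show below that the state added at the end of Refute passes all tests through $\tau_a$, so its addition is valid too.

By Lemma 2, there are at most $8nd^3$ revisions. They divide the run into at most $9nd^3$ *epochs*, during each of which the models and the tests are fixed.

*At most $d$ tests can be first failures in an epoch.* Each test asks whether $\Phi(s)$ lies in a certain affine subspace of $\mathbb Q^d$ containing $\Phi(g)$. Intersect these subspaces in order. A test that is the first failure of some state strictly lowers the dimension of the intersection, and this can happen at most $d$ times.

*Calls that cause no revision.* Call an execution of Teach *quiet* if it causes no revision. Consider one with state $s$, first failure $(i,j)$ and solution $w$. For each $l\le i$, equation (2) and $sw=g$ give
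$$z_l(s)=z_lA_{l,w}^{-1}. \tag{3}$$
Thus $s$ passes $(i,0)$, and $j\ge1$. By Lemma 3(3),
$$A_{l,w}\in\Gamma_{l,r_l}\ \text{ for } l<i,\qquad A_{i,w}\in\Gamma_{i,j-1}\setminus\Gamma_{i,j}. \tag{4}$$

*Climb is seldom stuck.* Label a quiet call on a stuck state by the test $(i,j)$ and the coset $A_{i,w}\Gamma_{i,j}$. There are at most $d(v-1)$ labels in an epoch. We claim that none is used twice.

Suppose the call on $s$ has the same label as an earlier call in the epoch, which stored $w'$. For $l\le i$, we have $w'\in W_l$ and, after the call, $s\in X_l$. By (2) and (3),
$$z_l(sw')=z_lA_{l,w}^{-1}A_{l,w'}.$$
For $l<i$, the product $A_{l,w}^{-1}A_{l,w'}$ lies in $\Gamma_{l,r_l}$ by (4). For $l=i$, it lies in $\Gamma_{i,j}$ because the labels agree. Hence $sw'$ passes every test through $(i,j)$. The tests have not changed, so Climb could have applied $w'$ to $s$. This contradicts its being stuck.

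*Every call to Refute causes a revision.* The states $s_1,\dots,s_{h+1}$ are not the goal and have increasing depths. Thus $\tau_1<\dots<\tau_{h+1}$, and in particular $h+1\le d$. We may assume that all the calls to Teach are quiet, so that (4) holds for each $w_a$.

If every index is faithful, then $y_1$ determines all the bits. Indeed, the outcome of test $\tau_1$ on $y_1$ determines $b_1$. Because $w_1$ is injective, $y_1$ and $b_1$ determine $y_2$, and we continue in the same way. At most $|S|\le v^n\le2^h$ of the $2^{h+1}$ bit strings can therefore make every index faithful. Each trial ends the loop with probability at least $1/2$.

Let $a$ be the largest unfaithful index, and write $\tau_a=(i,j)$. The state $y_{a+1}$ passes every test through $\tau_a$, either because it is $g$ or because $a+1$ is faithful. It follows that $b_a=1$.

Suppose that adding $y_{a+1}$ causes no revision. Then (2) gives $z_l(y_a)=z_l(y_{a+1})A_{l,w_a}$ for every $l\le i$. By (4) and Lemma 3(1), $y_a$ passes every test before $(i,j)$. By (4) and Lemma 3(2), it fails $(i,j)$. Thus $a$ is faithful, a contradiction.

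*Counting.* An epoch contains at most $d(v-1)$ failures that cause no revision, each with one call to SOLVE. It contains at most one further failure, which ends the epoch and makes at most $d$ calls. Hence the number of failures and the number of calls to SOLVE are both at most $9nd^3\cdot dv=U$.

The records and the set of stored macros therefore have polynomial size. Every model is computed directly from its record, so bit lengths do not accumulate across revisions. Each step of the learner, and each run of Climb, takes polynomial time. A solution returned by Climb consists of at most $h$ of the teacher's solutions, and so has length at most $hL$.

*Probability of success.* There are polynomially many randomized computations and loops in Refute. We amplify them and impose time limits so that their total failure probability is at most $\delta/2$. We also stop the learner if it exceeds the bounds above.

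The solver changes only after a failure, so at most $U+1$ solvers are tried. One with error greater than $\epsilon$ survives $m$ fresh problems with probability at most $e^{-\epsilon m}\le\delta/(2(U+1))$. A union bound completes the proof. $\square$

The count of failures did not use the problem distribution. With high probability, the same algorithm run on-line fails at most $U$ times on any sequence of solvable problems. The last paragraph of the proof is the usual conversion of such a bound to a PAC guarantee (Angluin, 1988).

### 5.2 Application to puzzles

We illustrate the theorem with two kinds of representation. The results are theoretical, and the algorithm has not been implemented.

First consider a sliding-tile puzzle of any size. For each pair of adjacent cells, take the operator that exchanges their contents if one is blank, and otherwise does nothing. These operators are permutations, and they give the usual state graph apart from loops. The hidden features are the positions of the tiles, with the blank first.

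Suppose tile $a$ in cell $p$ contributes a pattern $u_{a,p}$ to an image, and the patterns are linearly independent. Add up the contributions, append any other functions of the state, and apply an unknown injective integer linear map. The result satisfies Definition 1. The learner thus obtains an efficient solver without being told what a tile, a cell or the blank is. The tile-in-each-position representation, written with indicator attributes, is a special case.

Second, the learner can create its own attributes. Taking all monomials of bounded degree gives the following.

**Corollary 1** *Let $D$ be an invertible domain with $b$-bit states that satisfies conditions 1 and 2 of Definition 1. Suppose the indicator of each value of $\varphi_i$ agrees on $G_{i-1}$ with a rational polynomial of degree at most $r$ in the state bits. Then the conclusion of Theorem 1 holds with $d\le(b+1)^r$.*

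This covers hidden features computed by decision trees of depth $r$. It also covers Rubik's Cube described by sticker colors, where the presence of a cubie in a given position and orientation is a product of at most three color indicators. The bound on solution length does not depend on $d$. Adding attributes therefore increases the cost of computation, but does not weaken the guarantee on solution quality.

## 6. Discussion and Related Work

The closest results are those of Korf (1985) and Tadepalli and Natarajan (1996). With known features and a known ordering, at most $nv$ queries fill the macro table, and solutions have length at most $nL$. For invertible domains, Theorem 1 replaces knowledge of the features by their linear decodability. It pays a polynomial factor in training and a factor of about $\log v$ in the length bound. To our knowledge, no polynomial-time guarantee of this kind was previously available.

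Bylander (1992) showed that detecting serial decomposability is NP-hard, and Chalasani, Etzioni, and Mount (1991) studied its detection in permutation groups. Our learner does not decide whether a decomposition exists. Nor does it recover the hidden features themselves, which need not be unique. It finds subgoals that are good enough to solve problems.

Subgroup chains have long been used to solve puzzles (Sims, 1970; Fiat, Moses, Shamir, Shimshoni, & Tardos, 1989). Those methods start from an explicit permutation representation. Here the group generated by the operators can have doubly exponential order. Our chains belong to smaller groups fitted to the data, which may be wrong elsewhere.

Other macro learners take their measure of progress as given. Finkelstein and Markovitch (1998) learn macros that escape the local minima of a supplied heuristic. Allen et al. (2021) learn macros that change few of the supplied state variables. Climb is a hill-climber of the first kind, but its heuristic is learned.

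Closing a table of observations, and bounding revisions by dimension, are ideas from automata learning (Angluin, 1987; Beimel et al., 2000). The first step of Lemma 2 also resembles the computation of maximal invariant subspaces by Haseli and Cortés (2022). Automata learners, including that of Rivest and Schapire (1994), build a complete model at a cost governed by its number of states, rank or diversity. All of these can be exponential under Definition 1. Our learner needs only that the next hidden feature survive in its model.

Latent states are also studied in reinforcement learning. The bounds of Du et al. (2019) are polynomial in the number of latent states, which is exponential here. Misra, Liu, Jin, and Langford (2021) handle factored latent states when different factors generate separate parts of the observation. These works allow random observations, which we do not. We allow mixed observations and arbitrary dependence on earlier features.

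Finally, the case division in Theorem 3 follows the established approach to maximal subgroups (Aschbacher & Scott, 1985; Eick & Hulpke, 2001; Cannon & Holt, 2004). What we need from it is a polynomial time bound that starts from a rational representation. Theorem 4 then selects the actions that can be read from a state.

## 7. Future Work

Korf's theorem requires only that operators preserve solvability, while ours requires invertibility. Without it, solutions act on a hidden feature as a monoid, and the corresponding modules need not be semisimple. We do not know whether Theorem 1 extends to that case.

Our attributes are exact, and our features are linear over the rationals. It would be useful to allow noisy attributes, features defined by linear thresholds, or features that are linear over a finite field.

The learner also relies on queries. Our results do not settle what can be learned about hidden features from random solved problems alone. Finally, we have not optimized the number of queries, and we do not know whether the factor $\log v$ in the solution length is necessary.

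## 8. Conclusions

We showed that a speedup learner need not be given the features that make a domain serially decomposable. If the operators are invertible and the features are linearly decodable from exact attributes, then random problems and queries to any solver suffice to learn subgoals and macro-operators in polynomial time. The bound on solution length is within a logarithmic factor of the bound for a macro table with known features. For this class of domains, finding the representation can be made part of learning.
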